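# SIMULTANEOUS PERTURBATION FOR M♮-CONVEX RESOURCE ALLOCATION VIA SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the allocation of at most $k$ indivisible units among $d$ activities when the expected cost must be estimated by simulation. The cost is M♮-convex with values in $[0,1]$, partial allocations are feasible, and a replication has variance at most $\sigma^2$, where $\sigma\ge1$. We give an algorithm whose expected optimality gap is at most $\varepsilon$ after $\sigma^2d\min\{k,d/\varepsilon\}/\varepsilon^4$ replications, up to logarithmic factors. Even separable costs require order $\sigma^2d\min\{k,d\}/\varepsilon^2$ replications. For each fixed $\varepsilon\le1/10$, the worst-case simulation cost is therefore $\sigma^2d\min\{k,d\}$, up to logarithmic factors. The previous upper bound grows as $dk^3$. A second algorithm has cumulative regret of order $\sqrt{T\log T}$ over $T$ replications, with a coefficient polynomial in $d$ and $\log k$. The previous rate was $T^{2/3}$. The optimal joint dependence on $d$, $k$ and $\varepsilon$ remains open.

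## 1 INTRODUCTION

Order quantities, buffer sizes and staffing levels are integers, and their effect on a stochastic system can often be measured only by simulation. Lim (2009) studies one such variable. She treats differences of simulated values as derivatives and uses second differences to choose the gains of a stochastic approximation recursion, with the aim of making progress on a limited simulation budget. Buffer allocation, one of her motivating problems, involves many variables that compete for one resource. We ask how large a simulation budget an allocation problem requires.

The answer depends on the structure of the cost, and discrete convex analysis provides two principal classes (Murota 2003). An L♮-convex function has a convex interpolation whose weights do not depend on the function. Lim (2012) and Zhang et al. (2023) use this interpolation to obtain gradient estimates.

The class suited to resource allocation is that of M♮-convex functions (Murota and Shioura 1999). It contains separable convex costs under nested capacity constraints and optimal values of convex network flow problems. On binary vectors, it consists of the negatives of gross substitutes valuations (Fujishige and Yang 2003). For this class the interpolation weights depend on the unknown function, so the same gradient estimates are not available.

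The closest earlier work is Oki and Sakaue (2024). They show that the greedy algorithm tolerates errors in its individual steps. For $d$ activities, $k$ units, values in $[0,1]$ and standard sub-Gaussian noise, they obtain an expected gap of $\varepsilon$ from $O(dk^3/\varepsilon^2)$ replications. They also obtain cumulative regret $O(kd^{1/3}T^{2/3})$. To our knowledge, these are the best previous bounds stated for this class.

The factor $dk^3$ arises because each of $k$ steps estimates $d$ differences separately to accuracy $\varepsilon/k$. Simultaneous perturbation (Spall 1992) estimates many differences from the same replications. Over a discrete set, however, the perturbation cannot shrink to zero, and its bias can reverse a decision.

To see this, take $3k$ binary activities. Of these, $2k$ form pairs in which the first unit saves $1/k$ and the second saves nothing. Each remaining activity saves $7/(8k)$. Suppose that every activity is switched on independently with probability $1/4$. Ignoring the budget, which is rarely exceeded for large $k$, the savings are as follows.

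| Activity | Saving at the origin | Mean saving under perturbation |
|---|---|---|
| Paired | $1/k$ | $3/(4k)$ |
| Unpaired | $7/(8k)$ | $7/(8k)$ |

The perturbed differences favor the unpaired activities, and choosing those leaves a gap of $1/8$.

We handle this bias by occasionally keeping a perturbation as a *provisional* part of the allocation. A valuable activity that perturbations seldom hide is soon detected. One that they often hide soon loses its value at the current allocation, because a perturbation that hides it is kept. The exchange property of M♮-convex functions shows that choices made in the presence of provisional units remain nearly optimal when those units are removed. Reallocating the provisional units is then a problem with, on average, at most half the budget.

Our exchange lemma adapts the robustness theorem of Oki and Sakaue (2024) to provisional units. Decreasing thresholds are taken from Badanidiyuru and Vondrák (2014). Kupfer et al. (2020) add random batches of items to maximize a gross substitutes valuation in few rounds of exact evaluations. What is new here is a way of sharing noisy replications among many differences without leaving a constant gap.

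Section 2 states the algorithms and the main results. Section 3 contains the proofs, and Section 4 discusses an inventory example.

## 2 PROBLEM FORMULATION AND MAIN RESULTS

Write $|\theta|=\theta_1+\dots+\theta_d$. The problem is

$$f_*=\min_{\theta\in\Theta}f(\theta),\qquad f(\theta)=E[X(\theta)],\qquad \Theta\subseteq\{\theta\in Z_+^d:|\theta|\le k\}. \tag{1}$$

The set $\Theta$ is known, and only its points can be simulated. We put $f=+\infty$ outside $\Theta$. Let $e_1,\dots,e_d$ be the unit vectors and let $e_0=0$. We regard the unused budget $\theta_0=k-|\theta|$ as an additional coordinate. Vector inequalities involve only coordinates $1,\dots,d$ unless stated otherwise.

Every estimate below is a median of means. Consider independent and identically distributed observations with variance at most $s^2$. Take the median of $\lceil8\lambda\rceil$ averages, each of $\lceil4s^2/w^2\rceil$ observations. By the inequalities of Chebyshev and Hoeffding, its error exceeds $w$ with probability at most $e^{-\lambda}$. We call this a $(w,\lambda)$-estimate.

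Fix $0<\varepsilon\le1/2$ and a sufficiently large universal constant $C_0$. Put

$$\ell=\log(2dk/\varepsilon),\qquad J=\lceil\log_2(2k/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{16J},\qquad \lambda=\lceil C_0\ell\rceil .$$

The first algorithm works in stages. A stage receives an allocation $\bar\theta$ and a remaining budget $r\ge1$. It considers the cost $\theta\mapsto f(\bar\theta+\theta)$ on

$$\{\theta\in Z_+^d:\ \bar\theta+\theta\in\Theta,\ |\theta|\le r\}. \tag{2}$$

Within a stage, $f$ and $\Theta$ denote this cost and this set. The parameters of the stage are

$$\gamma=\frac\eta r,\qquad \tau_t=\frac{2}{(1+\eta)^t}-\frac1r,\qquad L=\max\{t:\tau_t\ge0\},$$

$$P=\lfloor\log_2r\rfloor+2,\qquad h=\frac{r}{8\lambda LP},\qquad b=\lceil h/d\rceil .$$

The stage maintains a current allocation $x$ and a *committed* part $y\le x$. The units of $x-y$ are provisional.

A *block* $a$ consists of $b$ labeled units of one activity $i(a)$. For a set $U$ of blocks, put $v(U)=b\sum_{a\in U}e_{i(a)}$. Whenever a list of blocks is created, we fix an order of all its units. To *filter* a subset $R$ of the list, scan its units in that order. Keep a unit if adding it to $x$ and the units already kept gives a feasible allocation. Let $G(R)$ be the vector of kept units, and let $K(R)$ be the set of blocks kept in full.

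**Stage**

Start with $x=y=0$. For each level $t=1,\dots,L$, perform Steps 1–3.

1. Declare all activities active.
2. For $p=0,\dots,P-1$, as long as some activity is active, perform the following *phase*. List $2^p$ new blocks for each active activity. Let $q$ be the length of the list and put $\rho=\min\{1/2,h/(bq)\}$. Perform $\lceil\lambda/\rho\rceil$ rounds, each consisting of (a) followed by either (b) or (c).

   (a) Form $R$ by including each uncommitted block of the list independently with probability $\rho$. Filter $R$.

   (b) With probability $\rho$, add $G(R)$ to $x$ and leave $y$ unchanged.

   (c) Otherwise, test the blocks of $K=K(R)$. In each replication, draw a uniformly random subset $U\subseteq K$ and observe $Y=X(x+v(U))$. For $a\in K$, record $Z_a=-2Y$ if $a\in U$ and $Z_a=2Y$ otherwise. From these common replications, compute a $(b\gamma,\lambda)$-estimate of every $EZ_a$, using $s^2=8\sigma^2$. Accept the blocks whose estimates are at least $b(\tau_t-\gamma)$. Commit each accepted block independently with probability $1/2$, adding its units to both $x$ and $y$.

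   After the phase, an activity remains active only if all its listed blocks were committed.
3. For $i=1,\dots,d$ in turn, add to $x$ as many units of activity $i$ as are feasible, up to $b-1$.

After level $L$, return $y$ and $r'=|x-y|$.

**Algorithm 1**

1. Set $\bar\theta=0$ and $r=k$.
2. Run a stage, and replace $(\bar\theta,r)$ by $(\bar\theta+y,r')$.
3. If $r=0$ or $J$ stages have been run, return $\hat\theta=\bar\theta$. Otherwise go to Step 2.

The second algorithm is meant for situations in which each of $T$ simulated allocations incurs its cost. Put $\kappa=\min\{k,d^2\log_2(2k)\}$.

A *selection* at accuracy $\gamma\le1/2$ compares a set of allocations by successive elimination (Even-Dar et al. 2006). It runs through the accuracies $w=2^A\gamma,2^{A-1}\gamma,\dots,\gamma$, where $1/2<2^A\gamma\le1$. At each accuracy it computes fresh $(w,2\log T)$-estimates of the surviving costs. It drops the allocations whose estimates exceed the smallest by more than $5w$. The *winner* is an allocation with the smallest final estimate.

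**Algorithm 2**

Start with $x=0$. Let $C_1$ be a sufficiently large universal constant, and put

$$M=\Big\lfloor\tfrac12\log_2\frac{T}{\sigma^2d\kappa^3\log T}\Big\rfloor .$$

For $n=1,\dots,M$, perform the following *sweep* with $\gamma=2^{-n}/(C_1\kappa)$.

1. Set $y_0=y_1=\dots=y_d=0$.
2. Put $r=\sum_{i=0}^d(x_i-y_i)$. If $r=0$, end the sweep. Otherwise choose $i\in\{0,\dots,d\}$ maximizing $u=x_i-y_i$.
3. If $r\ge4(d+1)^2$, put $\alpha=\lfloor u/(2d+2)\rfloor$. Run a selection among the feasible points $x+\alpha(e_j-e_i)$, $0\le j\le d$. If $x$ is dropped, move $x$ to the winner. Otherwise raise $y_i$ to $x_i-d\alpha$. Go to Step 2.
4. If $r<4(d+1)^2$, run a selection among the feasible points $x+e_j-e_i$, $0\le j\le d$. Move $x$ to the winner and increase the corresponding $y_j$ by one. Go to Step 2.

Spend all remaining replications at $x$. The algorithm stops as soon as $T$ replications have been used.

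We impose three assumptions.

- **A1.** $0\in\Theta$.
- **A2.** $f$ is M♮-convex. That is, let $x,z\in\Theta$ and let $i\in\{0,\dots,d\}$ satisfy $x_i>z_i$. Then there is $j\in\{0,\dots,d\}$ with $x_j<z_j$ and
$$f(x)+f(z)\ge f(x-e_i+e_j)+f(z+e_i-e_j). \tag{3}$$
In particular, both points on the right are feasible.
- **A3.** $0\le f\le1$ on $\Theta$. Each replication at $\theta$ is a fresh copy of $X(\theta)$, whose variance is at most $\sigma^2$. The constant $\sigma\ge1$ is known.

Below, $C$ denotes a universal constant.

**Theorem 1** *Under A1–A3, for $0<\varepsilon\le1/2$, Algorithm 1 returns $\hat\theta\in\Theta$ with $Ef(\hat\theta)-f_*\le\varepsilon$. On every sample path, the number of replications is at most*

$$C\,\frac{\sigma^2\,d\,\min\{k,d/\varepsilon\}}{\varepsilon^4}\,\log^{17}\frac{2dk}{\varepsilon}.$$

**Theorem 2** *Let $d\ge32$, $0<\varepsilon\le1/10$ and $m=\min\{k,\lfloor d/32\rfloor\}$. Let $\Theta=\{\theta\in Z_+^d:|\theta|\le k\}$, and let the noise be normal with variance $\sigma^2$. Suppose that an algorithm uses at most $T$ replications and has expected gap at most $\varepsilon$ for every separable convex $f:\Theta\to[0,1]$. Then*

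$$T>\frac{\sigma^2dm}{1600\,\varepsilon^2}.$$

**Theorem 3** *Under A1–A3, for $T\ge2$, the allocations $\theta^1,\dots,\theta^T$ simulated by Algorithm 2 satisfy*

$$E\sum_{n=1}^T\big(f(\theta^n)-f_*\big)\le C\sigma\sqrt{d\kappa^3\,T\log T}.$$

Separable convex costs on the set in Theorem 2 satisfy A2. At fixed accuracy, Theorems 1 and 2 therefore show that unknown M♮-convex interactions increase the worst-case simulation cost by at most logarithmic factors.

The bounds do not match as $\varepsilon\to0$. At very high accuracy it is better to return a uniformly chosen allocation among those simulated by Algorithm 2. By Theorem 3, this requires $\sigma^2d\kappa^3/\varepsilon^2$ replications, up to a logarithmic factor. Also, A1 excludes models in which only allocations of exactly $k$ units can be simulated.

## 3 PROOFS

The problem on (2) satisfies A1–A3 with $r$ in place of $k$. Indeed, each coordinate of the two new points in (3), including the unused budget, lies between the corresponding coordinates of $x$ and $z$. The next two lemmas thus apply within every stage.

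For $x\in\Theta$, define the savings from one unit and from one block by

$$D_i(x)=f(x)-f(x+e_i),\qquad B_i(x)=f(x)-f(x+be_i).$$

An infeasible addition has saving $-\infty$, and $D_0=0$.

**Lemma 1** *Assume A1 and A2.*

*(a) If $0\le x\le z\in\Theta$, then $x\in\Theta$, and for every $v\in Z_+^d$,*
$$f(x)-f(x+v)\ge f(z)-f(z+v).$$

*(b) Suppose that $a\in R$ and $x+G(R\setminus a)+be_{i(a)}\in\Theta$. Then $a\in K(R)$ and $v(K(R)\setminus a)\le G(R\setminus a)$.*

**Proof** Apply (3) to $z$ and $0$ at an index $i\ge1$ with $z_i>0$. The only possible partner is $j=0$, so $z-e_i\in\Theta$. Hence $\Theta$ is closed downward.

Next suppose that $z+e_i\in\Theta$, and apply (3) to $z+e_i$ and $x$ at $i$. Again the partner is $0$, so $D_i(x)\ge D_i(z)$. Adding the units of $v$ one at a time proves (a).

For (b), call a set of labeled units independent if its addition to $x$ is feasible. Downward closure and (3) with $i=0$ give the hereditary and augmentation axioms of a matroid. The filter is the greedy scan in this matroid. It keeps a unit exactly when that unit is not spanned by the earlier units.

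Inserting the block $a$ can only enlarge these spans. Thus every unit outside $a$ that is kept for $R$ is also kept for $R\setminus a$. By hypothesis, the units kept for $R\setminus a$ form an independent set together with all of $a$. No unit of $a$ can therefore be rejected. □

For $y\in\Theta$, let $V(y)=\min\{f(z):z\in\Theta,\ z\ge y\}$. The next lemma allows the provisional part $x-y$ to be arbitrary.

**Lemma 2** *Assume A1 and A2 with budget $r$. Let $0\le y\le x\in\Theta$, and let $\tau\ge0$ satisfy $D_j(x)\le\tau$ for all $j$.*

*(a) If $v\in Z_+^d$ and $x+v\in\Theta$, then*
$$0\le V(y+v)-V(y)\le\tau|v|-\big(f(x)-f(x+v)\big).$$

*(b) $\min\{f(z):z\in\Theta,\ z\ge y,\ |z|\le|x|\}\le V(y)+r\tau$.*

**Proof** The first inequality in (a) is immediate. By Lemma 1(a), the hypothesis on $x$ persists when units are added. It is therefore enough to treat $v=e_i$.

Let $z$ attain $V(y)$. If $z_i>y_i$, then $V(y+e_i)=V(y)$, and the claim follows from $D_i(x)\le\tau$. Otherwise $x_i+1>z_i$. Applying (3) to $x+e_i$ and $z$ gives $j\ne i$ with

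$$f(z+e_i-e_j)\le f(z)+D_j(x)-D_i(x)\le V(y)+\tau-D_i(x).$$

If $j\ge1$, then $z_j>x_j\ge y_j$. Hence $z+e_i-e_j\ge y+e_i$ in all cases, which proves (a).

For (b), start from a point $z$ attaining $V(y)$. If $|z|>|x|$, apply (3) to $x$ and $z$ at index $0$. This gives $j\ge1$ with $z_j>x_j$ and

$$f(z-e_j)\le f(z)+D_j(x)\le f(z)+\tau .$$

The point $z-e_j$ still dominates $y$. At most $r$ such steps are needed. □

We now analyze one stage, conditionally on all earlier stages. In a test, put

$$g_a=EZ_a=E\,B_{i(a)}\big(x+v(U\setminus a)\big). \tag{4}$$

The second equality follows by conditioning on $U\setminus a$. Since $EZ_a^2\le4(1+\sigma^2)\le8\sigma^2$, each estimate is within $b\gamma$ of $g_a$ except with probability $e^{-\lambda}$. All simulated points are feasible by downward closure.

At level $t$, call a block $a$ of the current list *alive* if it is uncommitted and $B_{i(a)}(x)>b\tau_t$. The allocation $x$ only increases. By Lemma 1(a), a block that ceases to be alive never becomes alive again.

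**Lemma 3** *Conditionally on the history at the start of a phase, each listed block is alive at the end of the phase with probability at most $e^{-\lambda/8}$.*

**Proof** Condition on the history before a round in which $a$ is alive. Let $H$ be the event

$$B_{i(a)}\big(x+G(R\setminus a)\big)>b\tau_t,$$

and let $\pi$ be its probability. This event is independent of whether $a\in R$.

Suppose that $H$ occurs and $a\in R$. Lemma 1(b) gives $a\in K$ and $v(U\setminus a)\le G(R\setminus a)$ for every $U\subseteq K$. Then $g_a>b\tau_t$ by (4) and Lemma 1(a). The round is a test with probability at least $1/2$. In a test, $a$ is accepted with probability at least $1/2$, and it is then committed with probability $1/2$. This case contributes probability at least $\pi\rho/8$.

Suppose instead that $H$ fails and $a\notin R$. With probability $\rho$, Step 2(b) replaces $x$ by $x+G(R\setminus a)$, and $a$ ceases to be alive. This case contributes at least $(1-\pi)\rho/2$.

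Thus $a$ ceases to be alive with conditional probability at least $\rho/8$ in each round. There are at least $\lambda/\rho$ rounds. □

**Lemma 4** *Under A1–A3, a stage has the following properties.*

*(a) $Er'\le r/2$.*

*(b) It uses at most $C\sigma^2\lambda^4L^2P^2\eta^{-2}\,d\min\{r,8\lambda LPd\}$ replications.*

*(c) The optimal value of the problem passed to the next stage exceeds $V(0)$ by at most $8\eta$ in expectation.*

**Proof** A phase has at most $2\lambda/\rho$ rounds. Each adds at most $\rho^2qb$ provisional units in expectation. The phase therefore adds at most $2\lambda\rho qb\le2\lambda h$ such units in expectation. Step 3 adds at most $d(b-1)\le h$ units per level. Consequently,

$$Er'\le2\lambda hLP+Lh\le r/4+r/8,$$

which proves (a).

The first list of each level has length $d$. Every later list is at most twice as long as the number of blocks committed in the preceding phase. At most $r$ units are committed in the stage, so the sum of $bq$ over all phases is at most $Ldb+2r$. Since $1/\rho\le2+bq/h$ and $db\ge h$, the total number of rounds is at most

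$$2\lambda\Big(2LP+\frac{Ldb+2r}{h}\Big)\le38\lambda^2LP\,\frac{db}{h}. \tag{5}$$

As $b\gamma\le1$, a test uses at most $C\sigma^2\lambda r^2/(b\eta)^2$ replications. Multiply this by (5), and use $r/h=8\lambda LP$ and $r/b\le\min\{r,8\lambda LPd\}$. This proves (b).

For (c), say that a *failure* occurs when an estimate has error greater than $b\gamma$, or when a phase ends with a block alive. Each list has at most $\max\{d,2k\}$ blocks, and $db/h\le1+8\lambda LPd$. By (5), the numbers of estimates and of listed blocks are at most $\lambda^3$ times a fixed polynomial in $2dk/\varepsilon$. Lemma 3 and a union bound show that, for large enough $C_0$, the probability of a failure is at most $\eta$.

We claim that, if no failure has occurred by the end of level $t$, then at that time

$$D_i(x)\le\tau_t\qquad\text{for all }i. \tag{6}$$

For $t=0$ this holds because $\tau_0\ge1$. Let $t\ge1$. Since $2^{P-1}>r$, every activity $i$ has an uncommitted block at the end of some phase of this level. That block is not alive, so $B_i(x)\le b\tau_t$ from then on.

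Consider the turn of $i$ in Step 3. If $x+be_i$ is infeasible, then $D_i=-\infty$ after the addition. Otherwise $b-1$ units are added, and Lemma 1(a) gives

$$D_i\big(x+(b-1)e_i\big)\le B_i(x)/b\le\tau_t .$$

Later additions preserve these bounds, which proves (6).

Now consider a test at level $t$. Let $\mathcal F$ be the history including its estimates, but not the coin tosses that decide commitment. Call the test *valid* if no failure has occurred up to this point. Validity is $\mathcal F$-measurable. Let $v$ be the vector committed in the test, and put $S=f(x)-f(x+v)$.

The committed blocks can be represented as the accepted members of a fresh uniformly random subset $U\subseteq K$. Add them one at a time. By Lemma 1(a), each such block $a$ saves at least $B_{i(a)}(x+v(U\setminus a))$. In a valid test, every accepted block has $g_a\ge b(\tau_t-2\gamma)$. Therefore

$$E(S\mid\mathcal F)\ge\frac12\sum_{a\text{ accepted}}g_a\ge(\tau_t-2\gamma)\,E(|v|\mid\mathcal F). \tag{7}$$

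By (6) for level $t-1$ and Lemma 2(a), a valid test increases $V(y)$ by at most $\tau_{t-1}|v|-S$, and this quantity is nonnegative. Since $\tau_{t-1}=(1+\eta)\tau_t+\gamma$, inequality (7) yields

$$E\big(\tau_{t-1}|v|-S\mid\mathcal F\big)\le E\big(\eta S+5\gamma|v|\ \big|\ \mathcal F\big). \tag{8}$$

The valid tests form an initial segment of all tests. Over this segment, $\sum|v|\le r$. Moreover, Lemma 1(a) gives $S\le f(y)-f(y+v)$. These bounds telescope, so $\sum S\le1$ by A3. Summing (8), we obtain

$$E\sum_{\text{valid tests}}\big(\tau_{t-1}|v|-S\big)\le\eta+5\gamma r=6\eta .$$

Up to translation, the next stage has feasible set $\{z\in\Theta:z\ge y,\ |z|\le|x|\}$. Since $\tau_{L+1}<0$, we have $\tau_L<\gamma$. If there is no failure, (6) and Lemma 2(b) bound its optimal value by $V(y)+\eta$. If there is a failure, the optimal value increases by at most $1$. The expected increase is thus at most $6\eta+\eta+\eta$. □

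**Proof of Theorem 1** By Lemma 4(a), the expected budget remaining after $J$ stages is at most $k2^{-J}\le\varepsilon/2$. This budget is an integer, so it is positive with probability at most $\varepsilon/2$.

When it is zero, $\hat\theta$ is the only point of the remaining problem. When it is positive, $f(\hat\theta)$ exceeds the optimal value of that problem by at most $1$. Lemma 4(c) now gives

$$Ef(\hat\theta)-f_*\le8\eta J+\varepsilon/2=\varepsilon .$$

The quantities $J$, $P$ and $\lambda$ are $O(\ell)$, while $1/\eta=O(\ell/\varepsilon)$ and $L=O(\ell^2/\varepsilon)$. Summing Lemma 4(b) over the stages bounds the number of replications by

$$C\sigma^2\ell^{13}\varepsilon^{-4}\,d\min\{k,\ell^4d/\varepsilon\}.\qquad\square$$

**Proof of Theorem 2** We use the usual change-of-measure argument for linear bandits; compare Cohen et al. (2017). Put

$$z_j(\theta)=\min\Big\{\frac{\theta_j}{\lfloor k/m\rfloor},\,1\Big\},\qquad \Delta=\frac{5\varepsilon}{m}.$$

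Then $\sum_jz_j\le2m$ on $\Theta$. Let $\omega_1,\dots,\omega_d$ be independent Bernoulli variables with mean $m/d$, and define

$$f_\omega(\theta)=1-\Delta\sum_{j=1}^d\omega_jz_j(\theta).$$

This function is separable and convex, with values in $[0,1]$. With $W=\sum_j\omega_j$,

$$E(1-\min f_\omega)\ge\Delta E\min\{m,W\}=\Delta\big(m-\tfrac12E|W-m|\big)\ge\Delta m/2. \tag{9}$$

The last step uses $E|W-m|\le\sqrt m\le m$.

We may assume that the algorithm uses exactly $T$ replications. Consider the joint law of its history and the other coordinates of $\omega$. Let $I_j$ be the Kullback–Leibler divergence of this law given $\omega_j=0$ from the law given $\omega_j=1$. The chain rule, $z_j^2\le z_j$ and $\Pr(\omega_j=0)\ge1/2$ give

$$I_j=\frac{\Delta^2}{2\sigma^2}E\Big(\sum_{n=1}^Tz_j(\theta^n)^2\,\Big|\,\omega_j=0\Big)\le\frac{\Delta^2}{\sigma^2}E\sum_{n=1}^Tz_j(\theta^n).$$

Hence $\sum_jI_j\le2mT\Delta^2/\sigma^2$. By Pinsker's inequality,

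$$E\big(z_j(\hat\theta)\mid\omega_j=1\big)\le2Ez_j(\hat\theta)+\sqrt{I_j/2}.$$

Summing over $j$ and applying the Cauchy–Schwarz inequality, we find

$$E\big(1-f_\omega(\hat\theta)\big)\le\Delta m\left(\frac{4m}{d}+\frac\Delta\sigma\sqrt{\frac{mT}{d}}\right).$$

If $T\le\sigma^2dm/(1600\varepsilon^2)$, both terms in parentheses are at most $1/8$. By (9), the expected gap is then at least $\Delta m/4>\varepsilon$, a contradiction. □

Step 4 of Algorithm 2 is a noisy form of the exchange algorithm of Dress and Wenzel (1990). Step 3 rests on the next lemma, a quantitative form of the proximity argument of Moriguchi et al. (2002). For the rest of this section, the constraint $z\ge y$ in $V(y)$ includes coordinate $0$.

**Lemma 5** *Assume A2. Fix $x\in\Theta$, $i\in\{0,\dots,d\}$ and an integer $\alpha\ge1$. Suppose that*

$$f(x)-f\big(x+\alpha(e_j-e_i)\big)\le\beta\qquad\text{for }0\le j\le d.$$

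*If $z\in\Theta$ and $z_i<x_i-d\alpha$, then some $j$ with $z_j>x_j$ satisfies*

$$f(z+e_i-e_j)\le f(z)+\beta/\alpha .$$

**Proof** Put $x^0=x$. For $t=0,\dots,d\alpha-1$, apply (3) to $x^t$ and $z$ at $i$. This produces $j_t\ne i$ and a feasible point $x^{t+1}=x^t-e_i+e_{j_t}$, with $z_{j_t}>x^t_{j_t}\ge x_{j_t}$ and

$$f(z+e_i-e_{j_t})-f(z)\le f(x^t)-f(x^{t+1}). \tag{10}$$

Some index $j$ occurs at least $\alpha$ times. Let $t_1<\dots<t_\alpha$ be its first occurrences, and put $p^s=x+s(e_j-e_i)$.

Inductively, apply (3) to $x^{t_s+1}$ and $p^{s-1}$ at $j$. The first point is smaller than the second only in coordinate $i$. Hence $p^s$ is feasible and

$$f(x^{t_s})-f(x^{t_s+1})\le f(p^{s-1})-f(p^s).$$

Combine this with (10) and sum over $s=1,\dots,\alpha$. □

**Proof of Theorem 3** If $M<1$, the trivial bound $T$ suffices, so assume $M\ge1$. At most $T$ estimates are used, and each is inaccurate with conditional probability at most $T^{-2}$. The event that some estimate is inaccurate contributes at most $1$ to the expected regret. We work on its complement.

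In a selection, a best candidate is never dropped. A candidate surviving accuracy $w$ is within $7w$ of the best. A dropped candidate is more than $3\gamma$ worse than the best, and the winner is within $2\gamma$ of the best.

We show by induction that a completed sweep $n$ ends with $f(x)-f_*\le2^{-n}$. For $n=0$ this follows from A3. At the start of a sweep, $V(y)=f_*$. Throughout the sweep, $y\le x$ in all $d+1$ coordinates.

Suppose that Step 3 raises $y_i$. Then $x$ survived the selection, so Lemma 5 applies with $\beta=7\gamma$. Start from a point attaining $V(y)$ and apply the lemma at most $u$ times. This enforces the new lower bound while preserving the others. Since $u\ge r/(d+1)\ge4(d+1)$, we have $\alpha\ge u/(4d+4)$. Thus $V(y)$ increases by at most

$$7\gamma u/\alpha\le28(d+1)\gamma .$$

A raise reduces $r$ by at least $u/2$. The number of raises is therefore at most

$$\min\{k/(2d+2),\ 2(d+1)\log k+1\}.$$

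Next consider Step 4, with winner $x'=x-e_i+e_j$. Let $z$ attain $V(y)$. If $z_j>y_j$, the update leaves $V(y)$ unchanged. Otherwise $z_j<x'_j$, and (3) gives an index $l$ with $z_l>x'_l\ge y_l$ and

$$f(z+e_j-e_l)\le f(z)+f(x')-f(x-e_i+e_l)\le f(z)+2\gamma .$$

The last inequality holds because $x-e_i+e_l$ was a candidate. So $V(y)$ increases by at most $2\gamma$. There are at most $\min\{k,4(d+1)^2\}$ steps of this kind.

For large enough $C_1$, these bounds on the increases sum to at most $C_1\kappa\gamma=2^{-n}$. At the end of the sweep $y=x$, so $V(y)=f(x)$. This completes the induction.

Since $r$ never increases within a sweep, all executions of Step 3 precede those of Step 4. Each move in Step 3 lowers $f(x)$ by more than $\gamma$, so there are at most $2C_1\kappa$ such moves. Sweep $n$ thus contains $O(\kappa)$ selections. Step 4 raises $f(x)$ by at most $2\gamma$ each time, so $f(x)-f_*\le3\cdot2^{-n}$ throughout the sweep.

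A candidate simulated at accuracy $w$ is within $14w$ of the best candidate, and $x$ is always a candidate. The regret of one selection is therefore at most

$$Cd\sum_w\frac{\sigma^2\log T}{w^2}\big(14w+3\cdot2^{-n}\big)=O\big(\sigma^2d\kappa^22^n\log T\big).$$

Adding the sweeps and the replications after the last sweep bounds the regret by

$$O\big(\sigma^2d\kappa^32^M\log T\big)+T2^{-M}.$$

The choice of $M$ gives the result. □

## 4 AN EXAMPLE

Consider a newsvendor with $d$ products and room for $k$ units. Let $\mathcal L$ be a family of product groups, any two of which are nested or disjoint. Write $\theta(A)=\sum_{i\in A}\theta_i$. Each group $A$ has a random demand $W_A$ and nonnegative holding and shortage costs $h_A$ and $p_A$. The expected cost is

$$f(\theta)=\sum_{A\in\mathcal L}E\Big[h_A\big(\theta(A)-W_A\big)^++p_A\big(W_A-\theta(A)\big)^+\Big].$$

This is a laminar convex function, and hence it is M♮-convex (Murota 2003). Suppose that the costs are scaled so that A3 holds. The algorithms need only the total cost of each replication. They do not need to know the groups or the demand distributions.

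Table 1 compares the bounds for fixed $\sigma$ and fixed $\varepsilon\le1/10$. The entries are proved worst-case orders over the M♮-convex class, not simulation results. We have not optimized the constants or logarithmic factors in Theorem 1, and they are large.

Table 1: Replications required at fixed accuracy, with logarithmic factors omitted

| | $k\approx\sqrt d$ | $k\approx d$ | $k\approx d^2$ |
|---|---|---|---|
| Upper bound of Oki and Sakaue (2024) | $d^{5/2}$ | $d^4$ | $d^7$ |
| Upper bound of Theorem 1 | $d^{3/2}$ | $d^2$ | $d^2$ |
| Lower bound of Theorem 2 | $d^{3/2}$ | $d^2$ | $d^2$ |

## REFERENCES

Badanidiyuru, A., and J. Vondrák. 2014. Fast algorithms for maximizing submodular functions. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, 1497–1514.

Cohen, A., T. Hazan, and T. Koren. 2017. Tight bounds for bandit combinatorial optimization. In *Proceedings of the 30th Conference on Learning Theory*.

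Dress, A. W. M., and W. Wenzel. 1990. Valuated matroids: A new look at the greedy algorithm. *Applied Mathematics Letters* 3:33–35.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7:1079–1105.

Fujishige, S., and Z. Yang. 2003. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28:463–469.

Kupfer, R., S. Qian, E. Balkanski, and Y. Singer. 2020. The adaptive complexity of maximizing a gross substitutes valuation. In *Advances in Neural Information Processing Systems 33*.

Lim, E. 2009. Newton-Raphson version of stochastic approximation over discrete sets. In *Proceedings of the 2009 Winter Simulation Conference*.

Lim, E. 2012. Stochastic approximation over multidimensional discrete sets with applications to inventory systems and admission control of queueing networks. *ACM Transactions on Modeling and Computer Simulation* 22(4).

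Moriguchi, S., K. Murota, and A. Shioura. 2002. Scaling algorithms for M-convex function minimization. *IEICE Transactions on Fundamentals* E85-A:922–929.

Murota, K. 2003. *Discrete Convex Analysis*. Philadelphia: SIAM.

Murota, K., and A. Shioura. 1999. M-convex function on generalized polymatroid. *Mathematics of Operations Research* 24:95–105.

Oki, T., and S. Sakaue. 2024. No-regret M♮-concave function maximization: Stochastic bandit algorithms and NP-hardness of adversarial full-information setting. In *Advances in Neural Information Processing Systems 37*.

Spall, J. C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37:332–341.

Zhang, H., Z. Zheng, and J. Lavaei. 2023. Gradient-based algorithms for convex discrete optimization via simulation. *Operations Research* 71:1815–1834.
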